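\documentclass[11pt]{article}
\usepackage{parskip}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=8pc]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\huge A Short Proof for Random Walk Estimation of Epidemic Thresholds\par}
\vspace{2ex}
\vspace{3ex}
\textbf{ABSTRACT}
\end{center}
The epidemic threshold of a contact network is commonly taken to be the reciprocal of its spectral radius.
Dasgupta and Sengupta (2020) approximate this radius by a ratio of degree moments, and they estimate the ratio by averaging degrees along a random walk.
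Their main theorem bounds the length of the walk by means of Lezaud's inequality, which rests on a perturbation series.
We give a self-contained proof of about one page.
It comes from one observation: the average of a positive function along the walk is unlikely to fall much below its harmonic mean.
The theorem needs a correction, since its printed rate $\epsilon^{-3/2}$ is false.
We prove it with the optimal rate $\epsilon^{-2}$ and the original leading constant, and we recover $\epsilon^{-3/2}$ when the degree variance is small enough.
We also give a short proof of their theorem on degree moments, under a weaker hypothesis.

\clearpage
\section{Introduction}

Whether an infection spreads or fades depends both on the pathogen and on the pattern of contacts in the population.
A widely used criterion compares the ratio of the infection and recovery rates with $1/\lambda(A)$, where $\lambda(A)$ is the spectral radius of the contact network \citep{chakrabarti}.
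Computing $\lambda(A)$ takes the whole network, which is seldom available.

\citet{ds} proposed two substitutes.
The first, $T_1(A)$, is the ratio of the second degree moment to the first.
The second, $T_2(A)$, is the average degree seen by a short random walk.
Their main result (Theorem 5 of the arXiv version, to which all our references point) says how long the walk must be for $T_2(A)$ to be within relative error $\epsilon$ of $T_1(A)$.
Their Theorem 2 shows that the degree moments concentrate under the Chung-Lu model.

The difficulty in the main result lies in a tail bound for Markov chains that is sensitive to the variance.
Following the spectral approach of \citet{gillman}, \citet{lezaud} obtained such a bound by expanding an eigenvalue in Kato's perturbation series and estimating every coefficient.
This is the result that Dasgupta and Sengupta quote, and \citet{paulin} and \citet{jiang} refined the same expansion.

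Several proofs avoid the series.
\citet{wagner} uses elementary matrix estimates, \citet{cllm} solve a pair of coupled recursions, and \citet{saks} combine product moments with negative association.
\citet{huang} give an elementary recursion for the moment generating function, at the price of a weaker variance term.
\citet{zhu} restores that term through resolvent estimates, with the constant $160$ in the exponent.
In continuous time, \citet{gao} have a short variational proof.

The work closest to ours is that of \citet{kachaiev}, who gives a short proof of Hoeffding's inequality for Markov chains.
He bounds the comparison operator of \citet{leon} by a weighted Cauchy--Schwarz inequality, which leads to a scalar criterion also found in \citet{miasojedow}.
The comparison and the Cauchy--Schwarz step in our Lemma~\ref{lem:harmonic} are the ones used in these papers.
Hoeffding's inequality ignores the variance, however, and in the present problem it would square the factor $d_{\max}/T_1(A)$ in the length of the walk.

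Our simplification is to remove the exponential from the scalar criterion, by using $1+z\le e^z$.
What remains is a condition on a harmonic mean, and a one-line algebraic identity verifies it with the variance included.
The proof has no series, recursion, resolvent estimate or two-state comparison, and it quotes no concentration inequality.
Its only tools are Markov's inequality, Cauchy--Schwarz, and the spectral theorem for symmetric matrices.

The main theorem cannot be proved exactly as printed, because that statement is false.
Its factor $\epsilon^{-3/2}$ must be $\epsilon^{-2}$, and the logarithm of the inverse failure probability needs an additive constant.
We prove the theorem with these two changes and no others, and we show by an example that both are necessary.

Section 2 fixes the notation and recalls the two approximations.
Section 3 contains the proofs, with the main one in Section 3.2, which can be read independently of Section 3.1.
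Section 4 works out the example, and Section 5 closes with a discussion.

\begin{table}[h]
\centering
\caption{Common Symbols}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$d_i,\ \delta_i$ & degree of node $i$, and its Chung-Lu weight\\
$Q,\ \pi$ & transition matrix and stationary law of the walk\\
$\gamma$ & spectral gap $1-\lambda_2(Q)$\\
$\kappa$ & relative maximum degree $d_{\max}/T_1(A)$\\
$\nu$ & relative degree variance $\Var_\pi(d)/T_1(A)^2$\\
$\epsilon,\ \eta$ & relative error and failure probability\\
\hline
\end{tabular}
\end{table}

\section{Epidemic thresholds}

Throughout, $A$ is the adjacency matrix of a simple undirected graph on $n\ge2$ nodes with degrees $d_1,\dots,d_n$.
We write $m_1=\sum_i d_i$ and $m_2=\sum_i d_i^2$.

\subsection{Problem statement and heuristics}

The aim is to approximate $\lambda(A)$ from a small part of the network.
The plan of \citet{ds} has two stages.
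A random graph model is used to show that $\lambda(A)$ is close to
$$
T_1(A)=\frac{m_2}{m_1}.
$$
A random walk visits nodes in proportion to their degrees, so the average degree along it should in turn be close to $T_1(A)$.

Our idea for the second stage is as follows.
A lower bound for averages in terms of the harmonic mean seems wasteful, because the harmonic mean is smaller than the mean.
However, for a function $1-tf$ with $f$ centered and $t$ small, the two means differ by only about $t^2\Var(f)$.
A deviation of size $x$ in the average of $f$ moves the average of $1-tf$ by $tx$.
Balancing these two quantities gives Bernstein's inequality.

\subsection{The Chung-Lu model}

Given positive weights $\delta_1,\dots,\delta_n$, put $\mu_1=\sum_i\delta_i$, $\mu_2=\sum_i\delta_i^2$, and
$$
P(i,j)=\frac{\delta_i\delta_j}{\mu_1}.
$$
As usual, the entries of $P$ must be probabilities, that is, $\max_i\delta_i^2\le\mu_1$.
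Each pair $i<j$ is joined independently with probability $P(i,j)$.
Since there are no loops, $E[d_i]=\delta_i-P(i,i)$.
The matrix $P$ has rank one, and $\lambda(P)=\mu_2/\mu_1$.

\subsection{Sampling based approximation}

Now fix a connected graph.
The simple random walk has transition matrix $Q(i,j)=A(i,j)/d_i$ and is reversible with respect to $\pi_i=d_i/m_1$.
For functions on the nodes we write $\pi(u)=\sum_i\pi_iu_i$ and $\langle u,u'\rangle=\pi(uu')$.
In this notation, $\pi(d)=T_1(A)$.

The algorithm of \citet{ds} starts at a fixed node and walks for $t^*$ steps, arriving at a node $X_1$.
It then continues through $X_2,\dots,X_r$ and returns
$$
T_2(A)=\frac1r\sum_{k=1}^r d_{X_k}.
$$
They take $t^*$ large enough for the law $q$ of $X_1$ to satisfy $\|q-\pi\|_1=o(n^{-2})$.
We only need
\begin{equation}\label{eq:burn}
\|q-\pi\|_1\le\frac1{2n^2}.
\end{equation}
Let $\gamma=1-\lambda_2(Q)$, where $\lambda_2(Q)$ is the second largest eigenvalue, and define
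$$
\kappa=\frac{d_{\max}}{T_1(A)}=\frac{m_1d_{\max}}{m_2},
\qquad
\nu=\frac{\Var_\pi(d)}{T_1(A)^2}.
$$
Then $\kappa\ge1$.
Also $\nu\le\kappa$, because $\pi(d^2)\le d_{\max}\pi(d)$.

In our notation, Theorem 5 of \citet{ds} asserts that, for all $\epsilon,\eta\in(0,1)$, the choice
\begin{equation}\label{eq:printed}
r=\frac{6\kappa}{\gamma\,\epsilon^{3/2}}\log\frac1\eta
\end{equation}
gives $|T_2(A)/T_1(A)-1|\le\epsilon$ with probability at least $1-\eta$.

\section{Theoretical results on approximation errors}

We first compare $T_1(A)$ with $\lambda(P)$, and then $T_2(A)$ with $T_1(A)$.
The passage from $\lambda(P)$ to $\lambda(A)$ is a separate matter, for which we rely on the same result as \citet{ds}.
By Theorem 2.1 of \citet{clv}, if
\begin{equation}\label{eq:clv}
\lambda(P)>\log n\,\sqrt{\max_i\delta_i},
\end{equation}
then $\lambda(A)/\lambda(P)\to1$ in probability.
(That paper allows loops, which change $\lambda(A)$ by at most one.)
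This result is not used in the proof of either theorem below.

\subsection{Convergence of $T_1(A)$}

Theorem 2 of \citet{ds} assumes both $\mu_1/n\to\infty$ and $\lambda(P)=\omega(\log^2n)$.
If the degree sequence is treated as a single Euclidean vector, no union bound over the nodes is needed, and $\lambda(P)\to\infty$ is enough.

\begin{theorem}\label{thm:moments}
Under the Chung-Lu model,
$$
E\left[\left(\frac{m_1}{\mu_1}-1\right)^2\right]\le\frac3{\lambda(P)^2},
\qquad
E\left[\left(\sqrt{\frac{m_2}{\mu_2}}-1\right)^2\right]\le\frac1{\lambda(P)}.
$$
Hence, if $\lambda(P)\to\infty$, then $m_1/\mu_1$, $m_2/\mu_2$ and $T_1(A)/\lambda(P)$ all tend to $1$ in probability.
\end{theorem}

\begin{proof}
A sum of independent Bernoulli variables has variance at most its mean.
Applied to $m_1/2$, this gives $\Var(m_1)\le2\mu_1$.
The bias of $m_1$ has size $\sum_iP(i,i)=\lambda(P)\le\max_i\delta_i\le\sqrt{\mu_1}$.
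So $E[(m_1-\mu_1)^2]\le3\mu_1$, and the first bound follows from $\mu_1\ge\lambda(P)^2$.

Likewise, $E[(d_i-\delta_i)^2]\le\delta_i-P(i,i)+P(i,i)^2\le\delta_i$.
By the triangle inequality in $\mathbb R^n$,
$$
E\left[(\sqrt{m_2}-\sqrt{\mu_2})^2\right]\le E\sum_i(d_i-\delta_i)^2\le\mu_1 .
$$
Dividing by $\mu_2$ gives the second bound.
\end{proof}

Since $\max_i\delta_i\ge\lambda(P)$, condition \eqref{eq:clv} forces $\lambda(P)>\log^2n$.
Thus \eqref{eq:clv} alone implies that $T_1(A)/\lambda(A)\to1$ in probability.

\subsection{Convergence of $T_2(A)$}

In the next two lemmas, $X_1,\dots,X_r$ is any finite irreducible reversible chain, started from its stationary law $\pi$.
We assume that its gap $\gamma$ is at most $1$, and we write $\bar u=r^{-1}\sum_{k=1}^ru(X_k)$.
Splitting a real function $u$ into its mean and its centered part gives
\begin{equation}\label{eq:gap}
\langle u,Qu\rangle\le(1-\gamma)\pi(u^2)+\gamma\,\pi(u)^2 .
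\end{equation}
The first lemma is the statement about harmonic means.

\begin{lemma}\label{lem:harmonic}
If $h>0$ and $\pi(1/h)\le1$, then $\Pr[\bar h\le1-s]\le e^{-\gamma rs}$ for every $s>0$.
\end{lemma}

\begin{proof}
Let $w=e^{\gamma(1-h)}$, so that $1-\gamma+\gamma h\le1/w$.
By Cauchy--Schwarz, $\pi(u)^2\le\pi(hu^2)\pi(1/h)\le\pi(hu^2)$.
Hence \eqref{eq:gap} yields, for every $u$,
$$
\langle u,Qu\rangle\le\pi\big((1-\gamma+\gamma h)u^2\big)\le\pi(u^2/w).
$$
The matrix $M(i,j)=\sqrt{w_i}\,Q(i,j)\sqrt{w_j}$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and has nonnegative entries.
Applying the last display to $\sqrt w\,|u|$ gives $|\langle u,Mu\rangle|\le\langle|u|,M|u|\rangle\le\pi(u^2)$, so $\|M\|\le1$.
Summing over paths,
$$
E\big[e^{\gamma r(1-\bar h)}\big]=E\prod_{k=1}^rw(X_k)=\langle\sqrt w,M^{r-1}\sqrt w\rangle\le\pi(w)\le1,
$$
where the last step holds because $w\le1/(1-\gamma+\gamma h)\le1-\gamma+\gamma/h$ by convexity.
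Markov's inequality completes the proof.
\end{proof}

Taking $h$ to be an affine function of $f$ gives a Bernstein inequality.

\begin{lemma}\label{lem:bernstein}
Let $b,v,x>0$, and suppose that $\pi(f)=0$, $\pi(f^2)\le v$ and $f\le b$. Then
$$
\Pr[\bar f\ge x]\le\exp\left(-\frac{\gamma r x^2}{4v+2bx}\right).
$$
\end{lemma}

\begin{proof}
Put $t=x/(2v+bx)$ and $s=tx/2$.
Then $1-tf\ge1-tb=2v/(2v+bx)>0$, and
$$
\pi\left(\frac1{1-tf}\right)=\pi\left(1+tf+\frac{t^2f^2}{1-tf}\right)\le1+\frac{t^2v}{1-tb}=1+s .
$$
So Lemma~\ref{lem:harmonic} applies to $h=(1+s)(1-tf)$.
If $\bar f\ge x$, then $\bar h\le(1+s)(1-2s)\le1-s$.
This has probability at most $e^{-\gamma rs}$, and $s=x^2/(4v+2bx)$.
\end{proof}

We can now prove the main theorem in its corrected form.

\begin{theorem}\label{thm:main}
Let the graph be connected, let $t^*$ satisfy \eqref{eq:burn}, and let $\epsilon,\eta\in(0,1)$. Then
\begin{equation}\label{eq:tail}
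\Pr\left[\left|\frac{T_2(A)}{T_1(A)}-1\right|>\epsilon\right]\le3\exp\left(-\frac{\gamma r\epsilon^2}{4\nu+2\kappa\epsilon}\right).
\end{equation}
In particular, $(1-\epsilon)T_1(A)\le T_2(A)\le(1+\epsilon)T_1(A)$ with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:correct}
r\ge\frac{6\kappa}{\gamma\,\epsilon^{2}}\log\frac3\eta .
\end{equation}
If $\nu\le\kappa\sqrt\epsilon$, then $\epsilon^2$ may be replaced by $\epsilon^{3/2}$ in \eqref{eq:correct}.
The algorithm visits $O(t^*+r)$ nodes.
\end{theorem}

\begin{proof}
If the graph is regular, then $T_2(A)=T_1(A)$ always.
Otherwise $\nu>0$, and some two distinct nodes are not adjacent.
A nonzero centered function supported on these two nodes has $\langle u,Qu\rangle=0$, so $\gamma\le1$.

Apply Lemma~\ref{lem:bernstein} to $f=\pm(d/T_1(A)-1)$, with $v=\nu$, $b=\kappa$ and $x=\epsilon$.
For a stationary start, this gives \eqref{eq:tail} with $2$ in place of $3$.
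Starting from $q$ multiplies the probability of each path by $q(X_1)/\pi(X_1)$.
This factor is at most $3/2$, by \eqref{eq:burn} and $\min_i\pi_i\ge n^{-2}$, which proves \eqref{eq:tail}.

Finally, $4\nu+2\kappa\epsilon$ is always at most $6\kappa$, and it is at most $6\kappa\sqrt\epsilon$ when $\nu\le\kappa\sqrt\epsilon$.
Each step of the walk visits one node.
\end{proof}

For $\epsilon\le1/2$ and $\eta\le3^{-5}$, one may even keep $\log(1/\eta)$ in \eqref{eq:correct}, since \eqref{eq:tail} is then at most $3\eta^{6/5}\le\eta$.

To specialize to the Chung-Lu model, we use the following consequence of Theorem 2 of \citet{cr}.
Consider a random graph with independent edges whose minimum expected degree is $\omega(\log n)$.
Let $D$ be its diagonal degree matrix, and put $A_0=E[A]$ and $D_0=E[D]$.
Then the largest difference between corresponding ordered eigenvalues of $D^{-1/2}AD^{-1/2}$ and $D_0^{-1/2}A_0D_0^{-1/2}$ tends to zero in probability.
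This gives a corrected form of Corollary 6.1 of \citet{ds}.

\begin{corollary}
Suppose that $\min_i\delta_i=\omega(\log n)$.
With probability tending to one, the Chung-Lu graph has the following property.
For all $\epsilon,\eta\in(0,1)$, taking $t^*=\lceil\log n\rceil$ and $r\ge7\kappa\epsilon^{-2}\log(3/\eta)$ gives $|T_2(A)/T_1(A)-1|\le\epsilon$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
The probability that some node is isolated is at most $n\exp(1-\min_i\delta_i)=o(1)$.
The matrix $D_0^{-1/2}A_0D_0^{-1/2}$ is a positive semidefinite matrix of rank one minus a diagonal matrix of norm at most $1/(\min_i\delta_i-1)$.
So all its eigenvalues except the largest are $o(1)$.
Since $Q$ is similar to $D^{-1/2}AD^{-1/2}$, with probability tending to one all eigenvalues of $Q$ except the largest have modulus at most $e^{-4}$.
On this event the graph is connected, $6/\gamma\le7$, and
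$$
\|q-\pi\|_1\le\pi\big((q/\pi-1)^2\big)^{1/2}\le\frac{e^{-4t^*}}{\sqrt{\min_i\pi_i}}\le n^{-3}.
$$
Hence \eqref{eq:burn} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

If \eqref{eq:clv} also holds and $r/\kappa\to\infty$, it follows that $T_2(A)/\lambda(A)\to1$ in probability.

\section{Exact results on a synthetic network}

We now show that the two differences between \eqref{eq:printed} and \eqref{eq:correct} cannot be avoided.

\subsection{The network}

Take a central triangle, and attach to each of its nodes a further triangle with two new nodes.
Call this nine-node graph $G_1$.
Form $G_k$ by replacing each node with $k$ copies and each edge with a complete bipartite graph.
Central nodes have degree $4k$, outer nodes have degree $2k$, and every node has exactly half of its neighbors in each class.
Therefore $T_1(A)=3k$ and $\kappa=4/3$.

The gap does not depend on $k$.
On $G_1$, functions that vanish at the center and take opposite values on each outer pair give the eigenvalue $-1/2$ three times.
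On functions that are constant on each outer pair, diagonalizing the central triangle reduces $Q$ to the blocks
$$
\begin{pmatrix}a/4&1/2\\1/2&1/2\end{pmatrix},\qquad a=2,-1,-1 .
$$
Their eigenvalues are $1,0$ for $a=2$, and $3/4,-1/2$ for $a=-1$.
Passing to $G_k$ adds only zero eigenvalues, so $\gamma=1/4$.

\subsection{Results}

\begin{proposition}\label{prop:example}
On $G_k$, for all $k,t^*,r\ge1$ and $\epsilon>0$,
$$
\Pr\left[\left|\frac{T_2(A)}{T_1(A)}-1\right|\le\epsilon\right]\le3\epsilon\sqrt r+\frac1{\sqrt r}.
$$
\end{proposition}

\begin{proof}
Whatever the past, each step lands in either class with probability $1/2$.
Hence $T_2(A)/T_1(A)-1=S_r/(3r)$, where $S_r$ is a sum of $r$ independent uniform signs.
At most $3\epsilon r+1$ possible values of $S_r$ lie in $[-3\epsilon r,3\epsilon r]$.
Each has probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.
\end{proof}

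If $r$ is of order $\epsilon^{-\alpha}$ with $0<\alpha<2$, the probability of success therefore tends to zero with $\epsilon$, uniformly in the size of the network.
So no change of constant can rescue \eqref{eq:printed}, and the exponent $2$ is optimal.
For instance, at $\epsilon=10^{-8}$ and $\eta=1/e$, formula \eqref{eq:printed} gives $r=32\cdot10^{12}$.
The claimed probability of success exceeds $0.63$, while the true one is below $0.17$.

The logarithm must change too.
For fixed $\epsilon<1/3$ and $\eta$ close to $1$, any length proportional to $\log(1/\eta)$ rounds up to $r=1$.
A single sample from $G_k$ has relative error exactly $1/3$, so it never succeeds.

The exponent $3/2$ enters the original proof at the step where $(1+6\sqrt\epsilon\,y)^{-1}$ is bounded from below by $(6\sqrt\epsilon\,y)^{-1}$, with $y=\kappa/(1+\nu)$.
This is valid up to a constant factor only when $1+\nu=O(\kappa\sqrt\epsilon)$.
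In that range, \eqref{eq:tail} does give the rate $\epsilon^{-3/2}$.

\section{Discussion}

We have derived the guarantee for the random walk estimator, in corrected form, from a single inequality about harmonic means.
The argument proves the required tail bound from first principles, and it keeps the constant $6$, the one-sided gap $1-\lambda_2(Q)$, and the linear dependence on $\kappa$.
The bound \eqref{eq:tail} also shows that shorter walks suffice when the degrees vary little.

The short proof has some costs.
It uses reversibility, whereas \citet{huang}, \citet{zhu} and \citet{kachaiev} treat more general chains.
The inequality $1+z\le e^z$ also loses a little: the variance factor in Lemma~\ref{lem:bernstein} is $2/\gamma$, as in \citet{lezaud}, rather than the sharp $(2-\gamma)/\gamma$ of \citet{jiang}.
Neither cost affects the theorem considered here.

Finally, Theorem~\ref{thm:main} holds on every connected graph once \eqref{eq:burn} is met, but it concerns $T_1(A)$.
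Its interpretation as an estimate of the epidemic threshold still depends on the Chung-Lu model, and we make no claim about real contact networks.

\end{document}
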